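\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Observers and Diagnosers with Random Sensors]
{Observers and Diagnosers of Finite State Systems with Random Sensors:\\
Two Thresholds for Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The observer of a finite state system with $N$ states may have exponential
size, even if the system is observable. In this paper, the size of the observer
is analyzed when a system without silent states receives an additional sensor,
whose value at each state is drawn at random once and for all. Two thresholds
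are established. First, suppose that at most $\kappa a^{m}$ executions, closed
or joining two given states, share an output string of length $m$. If every
sensor value has probability less than $1/a$, then, for fixed $\kappa$, $a$,
output alphabet and sensor distribution, the observer has polynomial size with
high probability, and the constant in this condition is optimal. In particular,
one random bit is enough for every system that has no source states and is
observable from an unknown initial state. Second, consider any system with a
known initial state and bounded out-degree, and fix $\beta\in(0,\frac12)$. With
$(\frac12+\beta)\log_2\ln N$ random bits the observer has $N^{1+o(1)}$ states
with high probability, while with $(\frac12-\beta)\log_2\ln N$ bits it may have
$\exp(N^{1-o(1)})$ states. Above either threshold, every critical set that is
diagnosable or eventually diagnosable has a diagnoser of polynomial size, with
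no increase in the detection delay.
\end{abstract}

\maketitle

\section{Introduction}

State estimation for a finite state system rests on the observer, the machine
that keeps track of the set of states compatible with the outputs
\cite{Ramadge,OW}. The same construction is at the basis of fault diagnosers
\cite{Sampath,Zad} and of the discrete part of hybrid observers
\cite{Balluchi}. Its well-known drawback is that its size may be exponential in
the number $N$ of states. For verification this difficulty has been removed,
since diagnosability can be tested on pairs of states \cite{Jiang,Yoo}.
De~Santis and Di~Benedetto \cite{DD} gave a unified treatment of observability
and diagnosability along these lines, which also provides the transient, the
delay and the uncertainty of the diagnosis in polynomial time. For the machine
that performs the diagnosis the difficulty remains: there are diagnosable
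systems all of whose diagnosers are exponentially large \cite{Rintanen,BHL}.

In this paper, we ask whether this growth survives a small amount of additional
information that has not been designed for the purpose. We start from a given
system and add a sensor whose value at each state is chosen independently at
random. The choice is made once, the sensor is noiseless, and the resulting
observer has to be exact along \emph{every} execution. This is a form of
smoothed analysis \cite{ST}. If the original output is constant, the question
concerns almost every output function on a given transition graph. Let $\theta$
be the largest probability of a sensor value. We prove the following for
systems without silent states.

\begin{itemize}
\item Suppose that the number of indistinguishable executions, closed or
joining two given states, grows at most at rate $a$. If $a\theta<1$, the
observer has polynomial size with probability at least $1-1/N$, for fixed
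alphabets and parameters (Theorem \ref{th1}). Observable systems, in the sense
of Definition \ref{def_obs}, have $a=1$. Hence one random bit suffices for all
of them, even if it marks only a small fixed fraction of the states.

\item Suppose only that the initial state is known and that the out-degree is
bounded. Then a uniform sensor with a sufficiently large constant times
$\sqrt{\ln N}$ values gives a polynomial observer, and one with
$(\ln N)^{1/2+\beta}$ values gives an almost linear one, with the same
probability (Theorem \ref{th2}).

\item Both thresholds are sharp for the observer: the constant $1$ in
$a\theta<1$ cannot be increased, and the exponent $1/2$ cannot be decreased
(Examples \ref{ex_rings} and \ref{ex_trap}).
\end{itemize}

In both settings a single draw of the sensor yields polynomial diagnosers for
all the diagnosable and eventually diagnosable critical sets. The gain is
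exponential in general. Example \ref{ex_lower} is an observable system that has
no diagnoser of subexponential size, whatever transient, delay and uncertainty
are allowed, and that has a polynomial one after a random bit is added.

Earlier work on the choice of outputs aims at enforcing a property. Jungers and
Blondel \cite{JB} characterized observable colored graphs and showed that
minimizing the number of node colors is NP-complete. In \cite{Chilenski}
indicator states are inserted to remove ambiguities, and in \cite{Crespi} the
growth of the number of indistinguishable executions is studied. Probabilistic
studies of the subset construction usually draw the transitions at random. For
example, one extra transition in a random deterministic automaton already gives
a superpolynomial expected size \cite{Carayol}. Perturbed outputs have been
considered for learning hidden Markov models \cite{Bhaskara}. We do not know of
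earlier polynomial bounds on the observer for worst-case transitions and random
outputs. Three ideas from other areas lie behind Theorem \ref{th1}: random
labels at a rate above the residual uncertainty \cite{SW}, random labels on
states as a means of separating trajectories \cite{ORS}, and a condition on
periodic orbits next to a condition on entropy \cite{Krieger}. The difficulty
specific to our problem is that the labels do not depend on time. Executions
revisit their own states and those of other executions, so a long execution
need not meet much fresh randomness.

Section \ref{sec_def} contains the definitions and relates the size of
diagnosers to the number of state estimates. Section \ref{sec_tools} develops
three combinatorial tools, which are used in Section \ref{sec_main} to prove the
main theorems. The lower bounds are given as examples in Section \ref{sec_ex}.

\textbf{Notations:} For integers $h\le k$, $[h,k]$ is the set
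$\{h,h+1,\dots,k\}$. The cardinality of a set and the length of a string are
both written $|\cdot|$. The $k$-th symbol of a string $x$ is $x(k)$, and $x|_I$
is its restriction to an interval $I$. In the examples, ``with high
probability'' means with probability tending to $1$ as the system grows.

\section{\label{sec_def}Observers, diagnosers and random sensors}

As in \cite{DD}, a Finite State Machine (FSM) is a tuple
\[
M=(X,X_0,Y,H,\Delta),
\]
with state set $X$, initial states $X_0\subset X$, output function
$H:X\rightarrow Y$ and transitions $\Delta\subset X\times X$. We set
$N=|X|\ge2$ and write $succ(i)$ and $pre(i)$ for the sets of successors and
predecessors of a state $i$. The out-degree of $M$ is $\max_i|succ(i)|$. The
following holds throughout.

\begin{description}
\item[Assumption 1] Every state has a successor, and no output is silent.
\end{description}

An \emph{execution} is a string $x$ of states with $x(k+1)\in succ(x(k))$ for
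all $k$. It may start anywhere, unless we say that it is from $X_0$. Its output
is $H(x(1))H(x(2))\cdots$, and executions with the same output are
\emph{indistinguishable}. An execution of length $m$ is \emph{closed} if
$x(1)\in succ(x(m))$.

\begin{definition}[\cite{DD}]
Let $\Omega\subset X$ be a critical set, and let $x$ range over the infinite
executions from $X_0$.

$i)$ $M$ is $\Omega$-\emph{diagnosable} with delay $\delta$ if, whenever $k$ is
the first step with $x(k)\in\Omega$, every execution from $X_0$ that is
indistinguishable from $x|_{[1,k+\delta]}$ visits $\Omega$.

$ii)$ $M$ is \emph{eventually} $\Omega$-\emph{diagnosable} with parameters
$\tau$, $\delta$, $\gamma_1$ and $\gamma_2\le\delta$ if, whenever
$x(k)\in\Omega$ and $k>\tau$, every execution from $X_0$ that is
indistinguishable from $x|_{[1,k+\delta]}$ visits $\Omega$ at some step in
$[k-\gamma_1,k+\gamma_2]$.
\end{definition}

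Critical diagnosability is the case $\tau=0$ of $ii)$. It is shown in
\cite[Sections 3 and 4.3]{DD} that, if $ii)$ holds, then it holds with
parameters not exceeding $N^2$.

\begin{definition}
\label{def_obs}$M$ is \emph{observable} if every state has a predecessor and
there are $\tau,\delta\ge0$ such that any two indistinguishable executions of
length $\tau+1+\delta$ coincide at step $\tau+1$.
\end{definition}

For $X_0=X$, the second requirement is eventual $\{i\}$-diagnosability of every
state $i$ with $\gamma_1=\gamma_2=0$, that is, the delayed detectability of
\cite{Shu}. The case $\delta=0$ is current state observability.

For a nonempty output string $w$ and $t\ge0$, let $E_\Omega(w,t)$ be the set of
last states of the executions from $X_0$ that have output $w$ and avoid
$\Omega$ during their last $\min\{t,|w|\}$ steps. The set $E(w)=E_\Omega(w,0)$
is the usual state estimate. The states of the \emph{observer}, apart from the
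initial one, are the sets $E(w)$.

\begin{definition}
$\nu(M)$ is the maximum, over $\Omega\subset X$, of the number of distinct sets
$E_\Omega(w,t)$.
\end{definition}

Thus the observer has at most $\nu(M)+1$ states. A \emph{diagnoser} is a
deterministic finite machine that reads the outputs and raises an alarm in some
of its states. Its size is also controlled by $\nu(M)$.

\begin{proposition}
\label{prop_diag}$i)$ If $M$ is $\Omega$-diagnosable with delay $\delta$, there
is a diagnoser with at most $\nu(M)+1$ states that raises no alarm before the
first visit to $\Omega$ and raises one at most $\delta$ steps after it.

$ii)$ If $M$ is eventually $\Omega$-diagnosable and $P=\gamma_1+\delta+1$, there
is a diagnoser with at most $P\nu(M)^3+1$ states that raises an alarm at step
$k+\delta$ whenever $x(k)\in\Omega$ and $k>\tau$, and raises an alarm only if
$\Omega$ was visited in the last $2P$ steps.
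\end{proposition}

\begin{proof}
The set $E_\Omega(wy,t+1)$ consists of the successors of $E_\Omega(w,t)$ that
have output $y$ and are not in $\Omega$. For $i)$, store $E_\Omega(w,|w|)$ and
raise an alarm when it is empty. For $ii)$, store the integer $t\in[1,P]$
congruent to $|w|$ modulo $P$ and the sets $E(w)$, $E_\Omega(w,t)$ and
$E_\Omega(w,t+P)$. These data and the next output determine the next data.
Raise an alarm when the third set is empty. In that case the actual execution
has visited $\Omega$ in the last $t+P\le2P$ steps. If $x(k)\in\Omega$ and
$k>\tau$, then at step $k+\delta$ all the compatible executions have visited
$\Omega$ in the last $P$ steps, so the third set is empty.
\end{proof}

\begin{definition}
A \emph{random sensor} is a function $g$ from $X$ to a finite set $Z$, whose
values $g(i)$ are independent and identically distributed. We set
$\theta=\max_{z\in Z}\Pr(g(i)=z)$. The FSM $M_g$ is obtained from $M$ by
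replacing $H$ with $i\mapsto(H(i),g(i))$.
\end{definition}

Executions that are indistinguishable in $M_g$ are so in $M$. Hence $M_g$
inherits all the above properties of $M$, with the same parameters. The next
definition measures the information that the outputs of $M$ fail to provide.

\begin{definition}
\label{def_amb}Let $\kappa,a\ge1$. $M$ is $(\kappa,a)$-\emph{ambiguous} if, for
every $m\ge1$ and every $u\in Y^m$:

(A) for all $i,j\in X$, at most $\kappa a^m$ executions with output $u$ start in
$succ(i)$ and end in $pre(j)$;

(B) at most $\kappa a^m$ closed executions have output $u$.
\end{definition}

For example, (A) holds if no state has more than $a$ successors with the same
output. Two classes of systems have rate $a$ equal or arbitrarily close to $1$.
One is that of observable systems. The other describes permanent faults. Call
$M$ an $r$-\emph{mode system} if $X$ is partitioned into $r$ ordered blocks, no
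transition leads to an earlier block, no state has more than $r$ successors with
the same output, and each block satisfies the two conditions for current state
observability of \cite{JB}: within the block, the successors of a state have
distinct outputs, and distinct closed executions have distinct outputs. Such a
system need not be observable.

\begin{proposition}
\label{prop_amb}$i)$ An observable FSM is $(1,1)$-ambiguous.

$ii)$ For every $a>1$, an $r$-mode system is $(\kappa,a)$-ambiguous with
$\kappa$ depending only on $r$ and $a$.
\end{proposition}

\begin{proof}
$i)$ Two distinct executions as in (A) can be extended by a common past ending
in $i$ and a common future starting from $j$. Two distinct executions as in (B)
can be repeated periodically. In both cases we obtain indistinguishable
executions, infinite in both directions, that differ at some step. A window
around this step contradicts Definition \ref{def_obs}.

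$ii)$ Given the previous state and the next output, there is at most one way to
stay in the block and there are at most $r$ ways to leave it. The block changes
at most $r-1$ times, so the count in (A) is at most $(1+rm)^{r-1}$. A closed
execution stays in one block, so the count in (B) is at most $r$.
\end{proof}

\section{\label{sec_tools}Families of indistinguishable executions}

\subsection{Width}

Executions of the same length are \emph{separated} if no two of them are in the
same state at the same step. They may visit the same state at different steps.

\begin{definition}
The \emph{width} $b_L(M)$ is the largest number of separated and
indistinguishable executions of length $L$.
\end{definition}

\begin{lemma}
\label{L_width}If $M$ has at most $K\ge2$ output symbols, then for every $L\ge2$
\[
\nu(M)\le2(L+1)K^L2^{b_L(M)}.
\]
\end{lemma}

\begin{proof}
Fix $\Omega$. The strings $w$ with $|w|<L$ give at most $LK^L$ sets
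$E_\Omega(w,t)$. For $|w|\ge L$, let $w'$ consist of the last $L$ symbols of $w$
and let $t'=\min\{t,L\}$. Consider the graph whose nodes are the pairs $(k,i)$
with $k\in[1,L]$, $H(i)=w'(k)$, and $i\notin\Omega$ if $k>L-t'$. Its arcs go
from $(k,i)$ to $(k+1,j)$ for $(i,j)\in\Delta$. It has at most $b_L(M)$
node-disjoint paths from layer $1$ to layer $L$. By Menger's theorem, there is a
set $Q$ of at most $b_L(M)$ nodes that meets all such paths. Fix one such $Q$
for each pair $(w',t')$.

The set $E_\Omega(w,t)$ is the part of layer $L$ that is reachable from a
certain subset of layer $1$, determined by $w$ and $t$. Let $Q'$ be the set of
nodes of $Q$ reachable from that subset. Then $E_\Omega(w,t)$ is also the part
of layer $L$ reachable from $Q'$. It is therefore determined by $(w',t',Q')$,
and there are at most $K^L(L+1)2^{b_L(M)}$ such triples.
\end{proof}

Hence a logarithmic width at a logarithmic length gives a polynomial observer,
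even if the estimates themselves are large.

\subsection{Segments}

To bound the width we cut executions into pieces that repeat no state. Fix
$\ell\ge1$, $L=3\ell$ and $u\in Y^L$.

\begin{definition}
A \emph{segment} of $u$ is a pair $(I,z)$, where $I\subset[1,L]$ is a nonempty
interval and $z$ is an execution indexed by $I$, with output $u|_I$ and with
pairwise distinct states, that is of one of two kinds:

-- \emph{long}: $|I|=\ell$;

-- \emph{locked}: $|I|<\ell$, and the states of $z$ include a predecessor of its
first state and a successor of its last state.

\noindent The length of the segment is $|I|$.
\end{definition}

The point of the next lemma is that the number of locked segments does not
depend on $N$.

\begin{lemma}
\label{L_seg}$i)$ If the execution $x$ has output $u$, then every
$k\in[\ell+1,2\ell]$ lies in an interval $I$ such that $(I,x|_I)$ is a segment.

$ii)$ If $M$ is $(\kappa,a)$-ambiguous, an interval of length $\ell$ carries at
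most $N^2\kappa a^\ell$ segments, and an interval of length $m<\ell$ carries at
most $m^2\kappa^3a^m$ segments.
\end{lemma}

\begin{proof}
$i)$ Start from $I=\{k\}$ and add one step at either end, as long as $|I|<\ell$
and the states remain distinct. While $|I|<\ell$, both steps adjacent to $I$
belong to $[1,L]$. If the process stops with $|I|<\ell$, the states of $x$ at
both adjacent steps occur in $x|_I$, and the segment is locked.

$ii)$ For long segments, choose the first and last states and apply (A) to the
remaining ones, if any. Index a locked segment by $[1,m]$. There are
$h,k\in[1,m]$ with $z(h)\in pre(z(1))$ and $z(k)\in succ(z(m))$. Fix them, in
one of $m^2$ ways. Both $z|_{[1,h]}$ and $z|_{[k,m]}$ are closed. If $h<k$,
apply (B) to these two parts and then (A) to the part between them, if any. This
gives at most $\kappa^3a^m$ choices. If $k\le h$, apply (B) to $z|_{[1,h]}$.
This determines $z(h)$ and $z(k)$, so (A) applies to $z|_{[h+1,m]}$, if
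nonempty, and there are at most $\kappa^2a^m$ choices.
\end{proof}

\subsection{Repetitive sets}

The last tool replaces Definition \ref{def_amb} when the initial state is known.
Here $M$ has out-degree at most $D$, where $D\ge2$.

\begin{definition}
A set $U\subset X$ is \emph{rooted} if all its states can be reached from one of
them by executions contained in $U$. It is \emph{repetitive} for $g$ if every
$j\in U$, with at most one exception, has \emph{witnesses}
$i,i',j'\in U\setminus\{j\}$ such that
\[
(i,j)\in\Delta,\qquad(i',j')\in\Delta,\qquad g(i)=g(i'),\qquad g(j)=g(j').
\]
The three witnesses need not be distinct from each other.
\end{definition}

\begin{lemma}
\label{L_root}Let $|X_0|=1$ and $r\ge2$, and suppose that no rooted repetitive
set has $r$ or $r+1$ states. Consider a nonempty family of finite executions
from $X_0$ that are indistinguishable in $M_g$, and let $k_0$ be the last step
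at which they all coincide. The states that they visit from step $k_0$ on form a
rooted set with fewer than $r$ elements.
\end{lemma}

\begin{proof}
Build this set starting from the common state at step $k_0$. At each later step
$k$ the family occupies at least two distinct states. Insert two of them
together, and then the others one at a time, ignoring states already present.
Every intermediate set is rooted. It is also repetitive. Indeed, let $j$ be
inserted for the first time at step $k$, and let $j'\neq j$ be one of the first
two states chosen at that step. Let $i$ and $i'$ be the states at step $k-1$ of
executions of the family that are in $j$ and $j'$ at step $k$. They were
inserted before $j$, so they differ from $j$, and the equalities between values
of $g$ follow from indistinguishability. The size starts at $1$ and grows by at
most $2$ at a time, so it never reaches $r$.
\end{proof}

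The square root in the next lemma comes from the fact that a repetitive set
repeats \emph{pairs} of consecutive sensor values.

\begin{lemma}
\label{L_rep}$i)$ There are at most $N(eD)^n$ rooted sets with $n$ states.

$ii)$ Let $U$ have $n\ge16D^2$ states and let $\lambda=40D^2\theta\sqrt n\le1$.
The probability that $U$ is repetitive is at most $4^n\lambda^{n/(40D)}$.
\end{lemma}

\begin{proof}
$i)$ Explore the set breadth-first from its root, with $D$ ordered slots for the
outgoing transitions of each state. The set is determined by the root and by the
$n-1$ slots at which a new state is found, and
$\binom{Dn}{n-1}\le(eD)^n$.

$ii)$ Call a state of $U$ \emph{common} if its value is taken by at least
$\sqrt n$ states of $U$. Suppose that $U$ is repetitive. We distinguish two
cases.

\textbf{Case 1:} there are at least $n/(2D)$ common states. They take at most
$\sqrt n$ values. Let $V$ contain one common state for each value, and let $W$
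contain the other common states. Then $|V|\le\sqrt n$,
$|W|\ge n/(2D)-\sqrt n\ge n/(4D)$ and $g(W)\subset g(V)$. For fixed disjoint $V$
and $W$ this inclusion has probability at most $(\theta\sqrt n)^{|W|}$. So this
case has probability at most $3^n\lambda^{n/(4D)}$.

\textbf{Case 2:} there are fewer than $n/(2D)$ common states. They have fewer
than $n/2$ successors in all. Hence at least $n/2-1$ states $j$ have witnesses
$i,i',j'$ with $i$ not common. Fix such witnesses. Mark each state of $U$
independently with probability $1/4$. Each of these states $j$ is marked, while
its witnesses are not, with probability at least $27/256>1/10$. Therefore there
is a set $W$ of at least $(n/2-1)/10\ge n/40$ such states whose witnesses all
lie in $U\setminus W$.

Now fix $W\subset U$ with $|W|\ge n/40$, and condition on the values of $g$ on
$U\setminus W$. For $j\in W$ let $d_j=|pre(j)\cap U|$. The witness $i$ is one of
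at most $d_j$ states of $U\setminus W$, and its value occurs fewer than
$\sqrt n$ times there. This leaves at most $d_j\sqrt n$ candidates for $i'$ and
$Dd_j\sqrt n$ candidates for $j'$. So $g(j)$ must belong to a set of at most
$Dd_j\sqrt n$ values, which is fixed by the conditioning. Since
$\sum_jd_j\le Dn$, the inequality of the arithmetic and geometric means bounds
the probability by
\[
\prod_{j\in W}\left(Dd_j\theta\sqrt n\right)\le
\left(\frac{Dn}{|W|}\,D\theta\sqrt n\right)^{|W|}\le\lambda^{n/40}.
\]
This case thus has probability at most $2^n\lambda^{n/40}$. The statement
follows from $3^n+2^n\le4^n$.
\end{proof}

\section{\label{sec_main}Main results}

\subsection{Systems with bounded ambiguity}

An execution that meets new states agrees with a prescribed string of sensor
values with a probability that decays at least like $\theta^m$, while the number
of candidates grows at most like $a^m$. This suggests the condition
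$a\theta<1$. We apply this comparison only to a maximal family of almost
disjoint segments. All the other compatible executions are then forced to spend
a fixed fraction of their time among the states of that family, where there is
room for few of them.

\begin{theorem}
\label{th1}Let $M$ be $(\kappa,a)$-ambiguous, with any set of initial states,
and let $g$ be a random sensor with
\begin{equation}
a\theta<1.\label{cond1}
\end{equation}
Set $K=|Y||Z|$, $\varepsilon=\ln\frac{1}{a\theta}$ and
$\eta=\frac{\varepsilon}{2\ln(1/\theta)}$. With probability at least $1-1/N$,
\[
\nu(M_g)\le N^{C},\qquad
C=C_0\,\kappa^3\eta^{-1}(1+1/\varepsilon)^5\ln K,
\]
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Note that $K\ge2$, $0<\eta\le1/2$ and $a\theta^{1-\eta}=e^{-\varepsilon/2}$.
Let
\begin{gather*}
\ell=\lceil8\varepsilon^{-1}\ln N\rceil,\qquad L=3\ell,\qquad
A=3\kappa^3(1+4/\varepsilon)^3,\\
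R=4\varepsilon^{-1}\left(L\ln K+LA+\ln N\right).
\end{gather*}
Consider an output string $(u,v)\in Y^L\times Z^L$ of $M_g$. The segments of $u$
are defined in $M$ and do not depend on $g$. Call a segment $(I,z)$
\emph{matched} if $g(z(k))=v(k)$ for all $k\in I$. For a set $\mathcal F$ of
segments, let $m(\mathcal F)$ be the sum of their lengths and $U(\mathcal F)$
the set of states they visit. Call $\mathcal F$ \emph{spread} if
$|U(\mathcal F)|\ge(1-\eta)m(\mathcal F)$.

\textbf{Step 1:} \emph{with probability at least $1-1/N$, for every $(u,v)$,
every spread set of matched segments has $m(\mathcal F)<R$.}

Fix $(u,v)$. Give a segment $\sigma$ of length $m$ the weight
$\omega(\sigma)=\theta^{(1-\eta)m}e^{\varepsilon m/4}
=a^{-m}e^{-\varepsilon m/4}$. There are at most $L$ intervals of each length, so
Lemma \ref{L_seg} gives
\[
\sum_\sigma\omega(\sigma)\le
L\Big(\kappa N^2e^{-\varepsilon\ell/4}
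+\kappa^3\sum_{m\ge1}m^2e^{-\varepsilon m/4}\Big)\le LA.
\]
Here we used $N^2e^{-\varepsilon\ell/4}\le1$, and the fact that the last series
is at most $2(1-e^{-\varepsilon/4})^{-3}\le2(1+4/\varepsilon)^3$. If all the
segments of $\mathcal F$ are matched, then $g$ takes prescribed values on
$U(\mathcal F)$. For a spread set with $m(\mathcal F)\ge R$, this has
probability at most
\[
\theta^{(1-\eta)m(\mathcal F)}\le
e^{-\varepsilon R/4}\prod_{\sigma\in\mathcal F}\omega(\sigma).
\]
The sum of these products over all sets $\mathcal F$ is
$\prod_\sigma(1+\omega(\sigma))\le e^{LA}$. Summing also over the $K^L$ strings
$(u,v)$, we obtain a failure probability of at most
$K^Le^{LA}e^{-\varepsilon R/4}=1/N$.

\textbf{Step 2:} \emph{in the event of Step 1, $b_L(M_g)\le6R/\eta$.}

Let $x_1,\dots,x_b$ be separated executions of $M_g$ with output $(u,v)$. Choose
a spread set $\mathcal F$ of matched segments that is maximal for inclusion (the
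empty set is spread), and let $U=U(\mathcal F)$. Then
$|U|\le m(\mathcal F)<R$. Every matched segment of length $m$ has at least
$\eta m$ states in $U$. This is clear for the segments of $\mathcal F$, and any
other segment with fewer states in $U$ could be added to $\mathcal F$.

Fix one of the executions $x_j$. By Lemma \ref{L_seg}, $[\ell+1,2\ell]$ is
covered by intervals $I$ such that $(I,x_j|_I)$ is a segment, and these segments
are matched. Take a minimal subcover. No step belongs to three of its intervals,
because of three intervals with a common point one is contained in the union of
the other two. Their lengths sum to at least $\ell$, so $x_j(k)\in U$ for at
least $\eta\ell/2$ steps $k$. On the other hand, the executions are separated,
so at each step at most $|U|$ of them are in $U$. Hence
$b\eta\ell/2\le L|U|\le3\ell R$, as claimed.

Finally, $L=O((1+1/\varepsilon)\ln N)$ and
$R=O(\kappa^3(1+1/\varepsilon)^5\ln K\ln N)$ with absolute constants. The
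theorem follows from Lemma \ref{L_width}, applied to $M_g$.
\end{proof}

For the two classes of Proposition \ref{prop_amb}, any nonconstant distribution
is sufficient.

\begin{corollary}
\label{cor_bit}Let each state be marked independently with probability
$\rho\in(0,1/2]$, and let $g$ be the one-bit sensor that reports the mark. Each
of the following holds with probability at least $1-1/N$.

$i)$ If $M$ is observable, then $\nu(M_g)\le N^{O(\rho^{-5}\ln(2|Y|))}$, with an
absolute constant.

$ii)$ If $M$ is an $r$-mode system, then $\nu(M_g)\le N^{C}$, where $C$ depends
only on $r$, $\rho$ and $|Y|$.
\end{corollary}

\begin{proof}
We have $\theta=1-\rho$. In case $i)$ take $\kappa=a=1$, so that $\eta=1/2$ and
$\varepsilon\ge\rho$. In case $ii)$ take $a=\theta^{-1/2}$.
\end{proof}

The bound in $i)$ does not depend on the transient or on the delay of $M$, which
may be of order $N^2$ \cite{JB}.

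\subsection{Systems with a known initial state}

Condition (B) excludes systems with many short cycles having the same output,
for example systems that can idle in every state. We now drop Definition
\ref{def_amb} and make no assumption at all on the function $H$.

\begin{theorem}
\label{th2}For every $D\ge2$ there is a constant $C>1$ with the following
property. Let $M$ have one initial state and out-degree at most $D$, and let $g$
be a random sensor with
\begin{equation}
\theta\le\frac{1}{q\sqrt{\ln N}},\qquad q\ge C.\label{cond2}
\end{equation}
Then, with probability at least $1-1/N$,
\[
\nu(M_g)\le C\,N^{1+C/\ln q}.
\]
\end{theorem}

\begin{proof}
Since $\nu(M_g)\le2^N$, by increasing $C$ we may assume that $\ln N\ge16D^2$. We
also take $C$ so large that every $q\ge C$ satisfies
\[
\ln q\ge240D,\qquad q\ge80D^2,\qquad
4eD\,(80D^2/q)^{1/(40D)}\le q^{-1/(80D)}.
\]
Let
\[
r=\max\left\{16D^2,\ \lceil240D\ln N/\ln q\rceil\right\}\le1+\ln N.
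\]
For $n\in\{r,r+1\}$ we have $n\le4\ln N$, so the number $\lambda$ of Lemma
\ref{L_rep} is at most $80D^2/q\le1$. By that lemma, a rooted repetitive set
with $n$ states exists with probability at most
\[
N\left(4eD\lambda^{1/(40D)}\right)^n\le Nq^{-r/(80D)}\le N^{-2}.
\]
Hence, with probability at least $1-1/N$, the hypothesis of Lemma \ref{L_root}
holds. Apply it to the family of all executions of $M_g$ from $X_0$ with a given
output $w$. It shows that $E(w)$, and with it every $E_\Omega(w,t)$, is a subset
of a rooted set with fewer than $r$ states. By Lemma \ref{L_rep},
\[
\nu(M_g)\le\sum_{n=1}^{r-1}N(eD)^n2^n\le N(2eD)^r,
\]
which is a bound of the required form.
\end{proof}

In particular, for fixed $D$ and $\beta>0$, a uniform sensor with at least
$(\ln N)^{1/2+\beta}$ values gives $\nu(M_g)\le N^{1+o(1)}$. The same proof
improves the bound $N^2$ on the delay of exact diagnosis.

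\begin{corollary}
Under the assumptions of Theorem \ref{th2}, and if $\ln N\ge16D^2$, the
following holds with probability at least $1-1/N$. For every $\Omega$, if $M_g$
is eventually $\Omega$-diagnosable with $\gamma_1=\gamma_2=0$, then it is so
with the same $\tau$ and with $\delta\le(1+\ln N)^2$.
\end{corollary}

\begin{proof}
Take $r$ and the event of the previous proof. Let two executions from $X_0$ be
indistinguishable up to step $k+r^2$. Either they coincide at some step in
$[k,k+r^2]$, or by Lemma \ref{L_root} they visit fewer than $r$ states during
that interval, so that a pair of states repeats. In both cases their first $k$
steps have infinite indistinguishable continuations. Thus a violation of the
property with delay $r^2$ is a violation with every delay.
\end{proof}

\subsection{Diagnosers}

Since $\nu$ is a maximum over $\Omega$, one sensor serves all the critical sets.

\begin{corollary}
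\label{cor_diag}Suppose that the assumptions of Theorem \ref{th1} hold with
$\kappa$, $a$, $|Y|$ and the sensor distribution fixed, or that those of Theorem
\ref{th2} hold with $D$ fixed. With probability at least $1-1/N$, the following
machines for $M_g$ have size polynomial in $N$ and can be constructed in
polynomial time:

$i)$ the observer;

$ii)$ for every $\Omega$ such that $M_g$ is $\Omega$-diagnosable, a diagnoser
with the least possible delay;

$iii)$ for every $\Omega$ such that $M_g$ is eventually $\Omega$-diagnosable,
and all admissible parameters with $\delta,\gamma_1\le N^2$, a diagnoser as in
Proposition \ref{prop_diag} $ii)$.
\end{corollary}

\begin{proof}
The sizes are bounded by Proposition \ref{prop_diag}. The machine in its part
$i)$ does not depend on $\delta$, so it achieves the least delay. Each machine
is built by exploring its reachable states, and each transition is computed in
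polynomial time.
\end{proof}

This covers in particular the critical sets that are diagnosable or eventually
diagnosable for $M$. The diagnoser in $iii)$ preserves the transient and the
delay. It locates the visit to $\Omega$ within $2(\gamma_1+\delta+1)$ steps,
which may exceed the uncertainty attainable with unrestricted memory.

\section{\label{sec_ex}Examples}

The first example shows that, without the additional bit, the conclusion of
Corollary \ref{cor_diag} fails for observable systems, however the requirements
on the diagnoser are relaxed.

\begin{example}
\label{ex_lower}(An observable FSM with no small diagnoser) Let $m=16r$.
Consider the graph with nodes $p_1,\dots,p_m$ and $q_0,q_4,q_5,\dots,q_{2m+1}$
and with the following labeled arcs, where $b$ ranges over $[4,51]$:
\begin{gather*}
p_i\xrightarrow{b}p_{i-1}\quad(i\ge2),\qquad p_1\xrightarrow{b}q_0,\\
q_j\xrightarrow{b}q_{j+b}\quad(j+b\le2m+1),\qquad
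q_j\xrightarrow{\#}p_{\lfloor j/2\rfloor}\quad(j\ge4).
\end{gather*}
The states of $M$ are the arcs, all initial. The output of an arc is its label,
and its successors are the arcs leaving its head. Then $M$ is strongly
connected, $|Y|\le49$ and $N\le147m$. Let $\Omega$ consist of the $\#$-arcs that
leave a node $q_j$ with $j$ odd.

Every path contains the label $\#$ at least once in $2m$ steps. If two paths
with the same labels are at $p_i$ and $p_{i'}$ just after a $\#$, then just
after the next $\#$ the difference of their indices is at least $2|i-i'|$. So
any two paths with the same labels meet within $O(m\ln m)$ steps, and then they
coincide. Hence $M$ is observable with $\delta=0$.

Consider a diagnoser with $S$ states, where $\ln(2S)\le m/1152$. We claim that
time can be divided into rounds of at most $m+2$ steps, and two infinite
executions can be found, such that the first never visits $\Omega$, the second
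visits $\Omega$ in every round, and alarms occur in the same rounds along both.
Consequently no such diagnoser raises finitely many alarms whenever $\Omega$ is
avoided and infinitely many whenever $\Omega$ is visited infinitely often.

By K\"onig's lemma it suffices to obtain any finite number of rounds. We
maintain a diagnoser state $s$, a list of the rounds with an alarm, and a set
$J\subset[1,m]$ with $|J|\ge m/2$. For each $i\in J$ there must be two paths
ending at $p_i$, one avoiding $\Omega$ and one visiting it in every round so
far, that both produce that list and drive the diagnoser to $s$. Initially
$J=[1,m]$ and the paths are empty.

One of the eight consecutive intervals of length $2r$ in $[1,m]$, say
$[t-2r+1,t]$, contains at least $r$ elements of $J$. Select $r$ of them.
Partition $[2,2m+1]$ into consecutive cells assigned to $t,t-1,\dots,t-2r+1$,
of length $28$ for a selected index and $4$ otherwise. For a selected $i$ let
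$j_i$ be any of the last $24$ elements of its cell, and for the other indices
let $j_i$ be the last element. Put $j_{t+1}=0$. The differences $j_i-j_{i+1}$
lie in $[4,51]$. Form the string consisting of $t-2r+1$ symbols $4$, then these
differences for $i=t-2r+1,\dots,t$, and then $\#$. For each $i$ in the interval,
this string leads from $p_i$ to $q_{j_i}$ and then to
$p_{\lfloor j_i/2\rfloor}$.

There are $24^r$ such strings. Read from $s$, a fraction at least $1/(2S)$ of
them agree on the final diagnoser state and on whether an alarm occurs. Keep
only these. If $f$ selected indices fail to take all their $24$ values, then
$(23/24)^f\ge1/(2S)$, so $f\le24\ln(2S)$. For every other selected $i$, the $24$
values form $12$ pairs $\{2h,2h+1\}$. Extend the first path ending at $p_i$ by a
string with $j_i=2h$, and the second by a string with $j_i=2h+1$. Both end at
$p_h$, and only the second visits $\Omega$. These indices $h$ form the new set
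$J$, whose size is at least $12(r-f)\ge3m/4-288\ln(2S)\ge m/2$. This proves the
claim.
\end{example}

The next example combines cycles of prime lengths, as in \cite{Chrobak}, with
the second moment argument for oriented percolation \cite{CD}.

\begin{example}
\label{ex_rings}(The constant in (\ref{cond1}) is optimal) Fix an integer
$a\ge2$, a real $a'>a$, and a sensor distribution in which a value $z_0$ has
probability $\theta>1/a$. Let $h=\lceil\log_an\rceil$. For each prime $p$ with
$n/2<p\le n$, build a ring with layers $0,\dots,p-1$. The states of layer $k$
are the strings of length $\min\{k,h\}$ over $a$ letters. A transition to the
next layer appends a letter and retains at most the last $h$ letters. All the
states of layer $p-1$ lead to the single state of layer $0$. Let $M$ be the
disjoint union of the rings, with constant output and with the states of layer
$0$ as initial states.

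Then $N\le an^3$ and the out-degree is $a$. Closed executions have length
$m>n/2$, and there are at most $Na^m\le(aN^{2/n})^m$ of them. So $M$ is
$(1,a')$-ambiguous for large $n$.

A turn around a ring is specified by $p-1$ letters. Let $\xi$ be the number of
turns along which $g$ is identically $z_0$. Then
$\mathbb E\xi^2/(\mathbb E\xi)^2=\mathbb E\theta^{-J}$, where $J$ is the number
of layers in which two independent uniform turns coincide. Split these layers
into maximal intervals. The interval starting at $0$, if of length $j$, requires
$j-1$ letters of the two turns to agree. Any other interval of length $j$
requires $h+j-1$ letters to agree. These blocks of letters are distinct maximal
runs of agreement, hence disjoint. Summing over the positions and lengths of the
intervals gives
\[
\mathbb E\theta^{-J}\le\sigma(1+\sigma a^{-h})^p\le\sigma e^\sigma,\qquad
\sigma=\sum_{j\ge1}a(a\theta)^{-j}<\infty.
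\]
By the Cauchy--Schwarz inequality, $\xi>0$ with probability at least
$1/(\sigma e^\sigma)$. The rings are independent and their number is of order
$n/\ln n$, so with high probability $\xi>0$ for a fixed positive fraction of
them. After $k$ sensor readings equal to $z_0$, the estimate meets each such
ring, and only in layer $k-1$ modulo $p$. By the Chinese remainder theorem, the
number of estimates is at least the product of these primes, which is at least
$\exp(\alpha N^{1/3})$ for a constant $\alpha>0$. Since $a'\theta$ can be
arbitrarily close to $1$, the constant in (\ref{cond1}) cannot be increased.
\end{example}

Below the second threshold, the observer is enlarged by rare local
configurations that can imitate a long output string. Their role resembles that
of critical droplets in bootstrap percolation \cite{AL}.

\begin{example}
\label{ex_trap}(The square root in (\ref{cond2}) is optimal) Let $g$ be uniform
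on $[1,c]$, $c\ge2$. The FSM $M$ has constant output and contains a path
$v_1\to v_2\to\dots\to v_{3n}$, with a self-loop at every $v_i$ and with
$X_0=\{v_1\}$. To each $v_{3j-1}$ we attach its own corridor
\[
v_{3j-1}\to e_1\to\dots\to e_c\to(1,1),
\]
which leads to its own \emph{trap}. The trap has states $(y,z)\in[1,c]^2$, and
the successors of $(y,z)$ are $(y,z)$, $(y,z+1)$ and $(z,1)$, with $c+1$ read as
$1$. The out-degree is at most $3$, and $N=ns$ with $s=c^2+c+3$.

Call $j$ \emph{good} if $g(v_{3j-2})=g(v_{3j})=2$, if $g=1$ on $v_{3j-1}$ and on
its corridor, and if $g(y,z)=y$ on its trap. These events are independent and
have probability $c^{-s}$. If $c\le(\ln N)^{1/2-\beta}$ with $\beta>0$ fixed,
then $c^s=N^{o(1)}$, and with high probability there are $N^{1-o(1)}$ good
indices.

Split the path into maximal stretches on which $g$ is constant. For good $j$,
the state $v_{3j-1}$ is a stretch by itself. Given a set $G$ of good indices,
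form a string of sensor values with one run for each stretch, in order. The run
has length $3c$ if the stretch is $\{v_{3j-1}\}$ with $j\in G$. Otherwise its
length is the maximum of $c$ and the length of the stretch. Some execution on
the path produces this string, and any execution that produces it is in the
$i$-th stretch during the $i$-th run, as long as it stays on the path.

The trap of a good $j$ can therefore be reached only during the run of
$v_{3j-1}$, and only if this run has length at least $c+2$. So it is not reached
if $j\notin G$. If $j\in G$, it can be reached with $2c-2$ steps of the run to
spare. From then on the execution can stay in the trap: during a run of the
value $y$, followed by the value $z$, it moves from $(y,1)$ to $(y,z)$ in at
most $c-1$ steps, waits, and passes to $(z,1)$. Thus the final estimate meets
the trap of a good $j$ if and only if $j\in G$. Distinct sets $G$ give distinct
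estimates, and the observer of $M_g$ has $\exp(N^{1-o(1)})$ states.
\end{example}

\begin{example}
(Neither condition (B) in Theorem \ref{th1} nor the assumption on $X_0$ in
Theorem \ref{th2} can be dropped) For $v\in\{0,1\}^s$, let $G_v$ be the FSM that
generates the strings $\#v_1\#v_2\#\cdots$ with all
$v_i\in\{0,1\}^s\setminus\{v\}$. It records the position in the block, the
current bit, and whether the block has departed from $v$. It has at most $4s+1$
states, and every state has at most two successors, with distinct outputs. Let
$M$ be the disjoint union of $sc^{4s+1}$ copies of each $G_v$, and let the
states with output $\#$ be initial. Condition (A) holds with $\kappa=a=1$.

Let $g$ be uniform on $[1,c]$, $c\ge2$. With probability at least
$1-2^se^{-s}$, every $G_v$ has a copy on which $g=1$. After an output string
that lists a set $V$ of blocks and ends with $\#$, with all sensor readings
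equal to $1$, the estimate meets a copy of $G_v$ if and only if $v\notin V$.
Hence there are $2^{2^s}$ estimates, while $N=c^{O(s)}$. This is superpolynomial
even if $c$ is an arbitrary fixed power of $\ln N$.
\end{example}

\section{Conclusions}

We determined how much unstructured information makes the observer of a finite
state system polynomial, in two settings. For systems with ambiguity rate $a$
the threshold is $\theta=1/a$, so that one bit is enough for observable systems
and for systems with a bounded number of observable modes. For systems with a
known initial state and bounded out-degree it is $(\frac12+o(1))\log_2\ln N$
bits. Above these thresholds, the properties of \cite{DD} considered here come
with diagnosers of polynomial size as well as with polynomial tests.

The exponent in Theorem \ref{th1} has not been optimized, and its true
dependence on the fraction of marked states is open. Silent states are not
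covered, since a sensor that reports at every step would also reveal the passage
of time. Extending the analysis to sensors that are silent at those states, and
to several sites with independent sensors, are natural next problems.

\begin{thebibliography}{99}

\bibitem{AL} M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap
percolation. \emph{J. Phys. A}, 21, 1988.

\bibitem{Balluchi} A. Balluchi, L. Benvenuti, M. D. Di Benedetto, and A. L.
Sangiovanni-Vincentelli. Design of observers for hybrid systems. In
\emph{Hybrid Systems: Computation and Control}, 2002.

\bibitem{BHL} N. Bertrand, S. Haddad, and E. Lefaucheux. Foundation of diagnosis
and predictability in probabilistic systems. In \emph{Proc. FSTTCS}, 2014.

\bibitem{Bhaskara} A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan.
Smoothed analysis in unsupervised learning via decoupling. arXiv:1811.12361.

\bibitem{Carayol} A. Carayol, P. Duchon, F. Koechlin, and C. Nicaud. Random
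deterministic automata with one added transition. arXiv:2402.06591.

\bibitem{Chilenski} M. Chilenski, G. Cybenko, I. Dekine, P. Kumar, and G. Raz.
Observability properties of colored graphs. arXiv:1811.04803.

\bibitem{Chrobak} M. Chrobak. Finite automata and unary languages.
\emph{Theoret. Comput. Sci.}, 47, 1986.

\bibitem{CD} J. T. Cox and R. Durrett. Oriented percolation in dimensions
$d\ge4$: bounds and asymptotic formulas. \emph{Math. Proc. Cambridge Philos.
Soc.}, 93, 1983.

\bibitem{Crespi} V. Crespi, G. Cybenko, and G. Jiang. The theory of trackability
with applications to sensor networks. \emph{ACM Trans. Sensor Networks}, 4,
2008.

\bibitem{DD} E. De Santis and M. D. Di Benedetto. Observability and
diagnosability of finite state systems: a unifying framework.
\emph{Automatica}, 81, 2017. arXiv:1608.03195.

\bibitem{Zad} S. Hashtrudi Zad, R. H. Kwong, and W. M. Wonham. Fault diagnosis
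in discrete-event systems: framework and model reduction. \emph{IEEE Trans.
Automat. Control}, 48, 2003.

\bibitem{Jiang} S. Jiang, Z. Huang, V. Chandra, and R. Kumar. A polynomial
algorithm for testing diagnosability of discrete-event systems. \emph{IEEE
Trans. Automat. Control}, 46, 2001.

\bibitem{JB} R. M. Jungers and V. D. Blondel. Observable graphs. \emph{Discrete
Appl. Math.}, 159, 2011. arXiv:cs/0702091.

\bibitem{Krieger} W. Krieger. On the subsystems of topological Markov chains.
\emph{Ergodic Theory Dynam. Systems}, 2, 1982.

\bibitem{ORS} R. Ostrovsky, Y. Rabani, and L. J. Schulman. Error-correcting
codes for automatic control. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{OW} C. M. \"Ozveren and A. S. Willsky. Observability of discrete event
dynamic systems. \emph{IEEE Trans. Automat. Control}, 35, 1990.

\bibitem{Ramadge} P. J. Ramadge. Observability of discrete event systems. In
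\emph{Proc. 25th IEEE Conference on Decision and Control}, 1986.

\bibitem{Rintanen} J. Rintanen. Diagnosers and diagnosability of succinct
transition systems. In \emph{Proc. IJCAI}, 2007.

\bibitem{Sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and
D. Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Trans.
Automat. Control}, 40, 1995.

\bibitem{Shu} S. Shu and F. Lin. Delayed detectability of discrete event
systems. \emph{IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{SW} D. Slepian and J. K. Wolf. Noiseless coding of correlated
information sources. \emph{IEEE Trans. Inform. Theory}, 19, 1973.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why
the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.

\bibitem{Yoo} T.-S. Yoo and S. Lafortune. Polynomial-time verification of
diagnosability of partially observed discrete-event systems. \emph{IEEE Trans.
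Automat. Control}, 47, 2002.

\end{thebibliography}

\end{document}
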